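# Dimension-Dependent Window Limits for Static Stabilization from a Sliding Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant $\dot x=Ax+Bu$ with $n$ states is controlled by a constant gain acting on the average of its state over a window of known length $h$. A single unstable mode $\lambda$ can be stabilized in this way only if $h\,\mathrm{Re}\,\lambda\le2$. We show that many unstable modes together tolerate a much longer window. If $B$ is invertible, $A$ is cyclic and the average annihilates no mode, a stabilizing gain exists whenever $h\rho(A)\le c_*n$, where $c_*>0$ is an absolute constant. For generic plants with $m\le n$ inputs and no annihilated mode, $h\rho(A)\le c_*m^2/n$ suffices once $m$ exceeds an absolute constant. Conversely, stability always requires $h\,\mathrm{tr}A\le60n^2$. For fully actuated cyclic plants with spectrum in $[a,2a]$, $a>0$, the longest admissible window therefore has exact order $n/a$. On the same plants, gains commuting with $A$, a known LMI design, and arbitrary gains acting through a pointwise delay are all limited to $2/a$.

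## 1. Introduction

Many sensors deliver the mean of a signal over a recent time interval. Barreau et al. (2017) considered a linear plant measured in this way and derived LMIs that produce a constant controller or observer gain. On their fully actuated example with two unstable modes, they report feasibility up to $h=2.5189$. This raises the question of how long the window can be when every gain matrix is allowed, and of how the answer depends on the number of unstable modes.

Three lines of work are related to this question. The first gives exact stability regions for scalar equations, with a pointwise delay (Hayes, 1950) or with an average (Funakubo et al., 2006). Applied mode by mode, the scalar theory yields the limit $h\lambda<2$ for an averaged real mode $\lambda$, whatever the dimension.

The second line places characteristic roots. Michiels and Roose (2002) explored the limits of delayed state feedback numerically. Boussaada et al. (2022) proved that a root of maximal multiplicity is dominant for equations of any order with one delayed exponential. A gain of high rank produces many exponentials and falls outside that result.

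The third line constructs Lyapunov-Krasovskii certificates. It includes refined slack variables (Barreau et al., 2017b), general distributed kernels (Feng et al., 2022) and static output feedback with several delays (Braghini et al., 2026). These are sufficient conditions, tested one plant at a time. Predictors (Manitius and Olbrot, 1979) and time-varying gains (Zhang and Fridman, 2026) can compensate long delays, but they are not constant gains.

To our knowledge, none of these works exceeds the modal limit by an unbounded factor, or bounds what an arbitrary matrix gain on an average can achieve. This paper does both. For fully actuated cyclic plants whose eigenvalues are positive and of comparable size, the two bounds agree up to a constant, and the admissible window is proportional to the dimension. The improvement comes from coupling the modes through the gain. It also relies on the average: for the same plants under a pointwise delay, the limit stays bounded.

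Section 2 sets up the problem and collects three lemmas. Section 3 gives the necessary conditions. The gain is constructed in Section 4, and Section 5 transfers the result to observers. Section 6 compares the bounds and revisits the example of Barreau et al. (2017).

**Notations.** The spectral radius of $A$ is $\rho(A)$ and its characteristic polynomial is $\chi$. The matrix is *cyclic* if each eigenvalue has one Jordan block. An entire function is *stable* if it has no zero in $\mathrm{Re}\,s\ge0$, and *real* if it is real on $\mathbb R$. We write
$$v(s)=1-e^{-s},\qquad f(s)=\frac{v(s)}s=\int_0^1e^{-st}dt,\qquad s_k=2\pi ik\quad(k\in\mathbb Z).$$
The letter $\kappa$ denotes positive absolute constants, which may change from line to line.

## 2. Problem Statement

### 2.1 System data

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and let $C$ be a real matrix with $n$ columns. The plant is
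$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=\frac1h\,C\int_{t-h}^tx(\theta)\,d\theta .$$
With $u=Ky$ and $G=BKC$, the closed loop is
$$\dot x(t)=Ax(t)+\frac1h\,G\int_{t-h}^tx(\theta)\,d\theta. \tag{1}$$
Rescaling time replaces $(A,G,h)$ by $(hA,hG,1)$, so all proofs take $h=1$. System (1) is then exponentially stable if and only if
$$\Delta(s)=\det\big(sI-A-f(s)G\big)$$
is stable (Gu et al., 2003).

For $k\ne0$ we have $f(s_k)=0$, hence $\Delta(s_k)=\chi(s_k)$ for every gain. Stabilization thus requires that the average annihilate no mode:
$$\chi(2\pi ik/h)\ne0\quad\text{for all integers }k\neq0. \tag{2}$$

### 2.2 Preliminary Results

The first lemma is a case of Turán's second main theorem (Sós and Turán, 1955; Montgomery, 1994, Chapter 5).

**Lemma 1.** *Let $b_l,z_l\in\mathbb C$ with $1=|z_1|\ge\dots\ge|z_N|$. For some integer $k\in[N+1,2N]$,*
$$\Big|\sum_{l=1}^Nb_lz_l^k\Big|\ge2(16e)^{-N}\min_{1\le j\le N}|b_1+\dots+b_j|.$$

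In the second lemma, (3) is a classical inequality of Hermite-Biehler type (see Levin, 1980). Inequality (4) is its time-domain form on the first delay interval.

**Lemma 2.** *Let $F(s)=\sum_{j=0}^\tau r_j(s)e^{-js}$, where the $r_j$ are complex polynomials and $\deg r_j<\deg r_0$ for $j\ge1$. Assume that $F$ has no zero in $\mathrm{Re}\,s>0$. Then*
$$\mathrm{Re}\,\frac{F'(s)}{F(s)}\ge-\frac\tau2\qquad(\mathrm{Re}\,s>0). \tag{3}$$
*Let $\Lambda(t)=\sum_le^{\mu_lt}$, where the $\mu_l$ are the roots of $r_0$ with multiplicity. Then every $\phi\in L^2(0,1)$ satisfies*
$$\frac\tau2\|\phi\|^2+\mathrm{Re}\int_0^1\!\!\int_0^t\Lambda(t-t')\phi(t')\overline{\phi(t)}\,dt'dt\ge0. \tag{4}$$

**Proof.** Fix $\sigma>0$. On $\mathrm{Re}\,s\ge\sigma$, the modulus $|F(s)|$ is at least a positive multiple of $(1+|s|)^{\deg r_0}$. The function
$$e^{-\tau s}\,\overline{F(\sigma-\bar s)}\big/F(\sigma+s)$$
is therefore holomorphic and bounded on $\mathrm{Re}\,s\ge0$. Its modulus is one on the imaginary axis, so it is at most one throughout. Differentiating its log-modulus with respect to $\mathrm{Re}\,s$ on the axis gives (3).

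The function $H=F'/F+\tau/2$ is bounded on each half-plane $\mathrm{Re}\,s\ge\sigma>0$. Extend $\phi$ by zero and let $\psi$ be the response of $H$ to $\phi$. By (3) and Plancherel's theorem,
$$\mathrm{Re}\int_0^1e^{-2\sigma t}\psi(t)\overline{\phi(t)}\,dt\ge0.$$
For large $\mathrm{Re}\,s$ we have $H=\tau/2+\sum_l(s-\mu_l)^{-1}+e^{-s}H_1$, with $H_1$ bounded and holomorphic. The last term contributes nothing before time one, so $\psi=\frac\tau2\phi+\Lambda*\phi$ on $(0,1)$. Letting $\sigma\to0$ gives (4). □

The third lemma produces a gain from a polynomial in two variables. Determinantal representations over $\mathbb C$ go back to Dixon (1902), and Plestenjak (2017) gives an algorithm. Here the matrices must be real and $(A,B)$ is prescribed, so a proof is given in Appendix A.

**Lemma 3.** *Let $6M+6\le m\le n$. Let $p(s,w)$ be a real polynomial of total degree $n$, with $\deg_wp\le M$ and $p(s,0)=\chi(s)$. Then $p$ is a coefficientwise limit of polynomials $\det(sI-A-wBK)$ with $K$ real, in each of the following cases:*

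1. *$B$ is invertible and $A$ is cyclic;*
2. *$(A,B)$ lies outside an exceptional set that depends only on $n,m,M$.*

*The exceptional set is contained in a proper algebraic subset and is invariant under rescaling of $A$ and $B$.*

## 3. Exponential Stability

We begin with a bound that holds for every plant and every gain.

**Theorem 1.** *If System (1) is exponentially stable, then $h\,\mathrm{tr}A\le60n^2$.*

**Proof.** Lemma 2 applies, with $\tau=n$, to
$$F(s)=s^n\Delta(s)=\det(s^2I-sA-G+e^{-s}G).$$
Here $r_0(s)=\det(s^2I-sA-G)$ has $2n$ roots, whose sum is $\mathrm{tr}A$. Order them by decreasing real part and write $\mu_1=\sigma+i\omega$. It suffices to exclude $\sigma\ge30n$, so assume this inequality.

*Part 1: An upper bound on a power sum.* Put $\nu_l=\mu_l-i\omega$ and $\eta=1/(8n\sigma)$. For $t_0\in[\eta,1-\eta]$ and $\theta\in\mathbb R$, apply (4) to
$$\phi(t)=e^{i\omega t}\big(\mathbf 1_{[0,\eta]}(t)+e^{i\theta}\mathbf 1_{[t_0,t_0+\eta]}(t)\big).$$
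Each interval, paired with itself, contributes at most $n\eta^2e^{\sigma\eta}$ to the double integral. Choosing $\theta$ to minimize the cross term gives
$$\Big|\sum_lb_le^{\nu_lt_0}\Big|\le\frac n\eta+2ne^{\sigma\eta}\le8n^2\sigma+3n,\qquad b_l=\frac1{\eta^2}\int_0^\eta\!\!\int_0^\eta e^{\nu_l(t-t')}dt\,dt'.$$
A term with $\mathrm{Re}\,\nu_l<0$ has modulus at most one, since $t_0\ge\eta$. Replace its coefficient $b_l$ by zero. The new sum has modulus at most $8n^2\sigma+5n\le9n^2\sigma$.

*Part 2: A lower bound.* If $\nu_l$ is purely imaginary, the integral defining $b_l$ is a squared modulus. For $0\le\mathrm{Re}\,\nu_l\le\sigma$ it follows that
$$\mathrm{Re}\,b_l\ge-(e^{\sigma\eta}-1)\ge-\frac1{4n}.$$
Jensen's inequality gives $b_1\ge1$. Hence all partial sums $b_1+\dots+b_j$ have real part at least $1/2$.

Apply Lemma 1 with $z_l=e^{(\nu_l-\sigma)/(4n+1)}$. It yields a time $t_0=k/(4n+1)\in(1/2,1-\eta]$ at which the sum has modulus at least $e^{\sigma/2}(16e)^{-2n}\ge e^{\sigma/2-8n}$. Thus $e^{\sigma/2}/\sigma\le9n^2e^{8n}$. The left side increases for $\sigma\ge2$, so $\sigma\ge30n$ implies $e^{7n}\le270n^3$. This is false for every $n\ge1$. □

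In three more restricted settings, the limit does not grow with the dimension.

**Proposition 1.**

1. *If $G$ commutes with $A$ and (1) is exponentially stable, then $h\,\mathrm{Re}\,\lambda\le2$ for every eigenvalue $\lambda$ of $A$.*
2. *If the design LMIs of Barreau et al. (2017, Theorem 2) are feasible, for any decay rate $\alpha\ge0$ and tuning scalars $\varepsilon_1,\dots,\varepsilon_4$, then $h\lambda\le2$ for every real eigenvalue $\lambda$ of $A$.*
3. *If the spectrum of $A$ lies in $[0,\infty)$ and $\dot x(t)=Ax(t)+Gx(t-h)$ is exponentially stable, then $h\,\mathrm{tr}A\le2n$.*

**Proof.** *Item 1.* Simultaneous triangularization splits $s^n\Delta$ into factors $F=s^2-\lambda s-g+ge^{-s}$. By (3), the polynomial
$$F'+F=s^2+(2-\lambda)s-\lambda-g$$
has no root in $\mathrm{Re}\,s>0$. Hence $\mathrm{Re}\,\lambda\le2$.

*Item 2.* In the notation of the cited theorem, each $n\times n$ block of the LMIs is a scalar combination of the blocks of $P$, the matrices $R,S,\beta_1I,X,AX,B\bar K$, and their transposes. Let $\xi$ be a real unit vector with $\xi^\top A=\lambda\xi^\top$. Congruence by $\mathrm{diag}(\xi,\dots,\xi)$ gives the same LMIs for the scalar plant $\dot x=\lambda x+u$.

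The diagonal block $h^2R-\varepsilon_3(X+X^\top)\prec0$ ensures $\xi^\top X\xi\ne0$. The cited theorem therefore supplies a scalar gain under which all solutions are bounded. There is then no characteristic root in $\mathrm{Re}\,s>0$, and the argument of item 1 applies.

*Item 3.* Apply Lemma 2 to $F=\det(sI-A-e^{-s}G)$, for which $r_0=\chi$ and $\tau=n$. The function $\phi(t)=t-\frac12$ has autocorrelation $(1-3t+2t^3)/12$ on $[0,1]$. Thus (4) reads $\sum_l\Psi(\lambda_l)\le n$, where the $\lambda_l$ are the eigenvalues of $A$ and
$$\Psi(\lambda)=2\int_0^1(3t-1-2t^3)e^{\lambda t}dt=\sum_{k\ge1}\frac{6k}{(k+1)(k+2)(k+4)}\frac{\lambda^k}{k!}.$$
This function is convex and strictly increasing on $[0,\infty)$, and integration gives $\Psi(2)=1$. Jensen's inequality yields $\mathrm{tr}A/n\le2$. □

## 4. Control Design

The order $n^2$ in Theorem 1 is attained, and by a large class of plants.

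**Theorem 2.** *There are absolute constants $c_*>0$ and $m_0$ with the following property. Let $C=I$ and assume (2). Some real gain $K$ makes (1) exponentially stable in each of these cases:*

1. *$B$ is invertible, $A$ is cyclic and $h\rho(A)\le c_*n$;*
2. *$m_0\le m\le n$, the pair $(A,B)$ lies outside a proper algebraic subset depending only on $n$ and $m$, and $h\rho(A)\le c_*m^2/n$.*

**Proof.** We will fix an absolute integer $Q\ge1$ and then an absolute constant $\varepsilon_0\le1/(24Q)$. Let $N$ be an integer with $3\le N\le\varepsilon_0n$, and set
$$a=N^2/n,\qquad J=QN,\qquad M=2J+2,\qquad R=(8N+1)\pi .$$
Then $a\le N/2$ and $8M\le n$. Parts 1 to 4 establish the following claim.

> If $\rho(A)\le a$, there is a real polynomial $p$ of total degree $n$, with $\deg_wp\le M$ and $p(s,0)=\chi(s)$, such that $p(s,f(s))$ is stable.

The gain cannot change the values $\chi(s_k)$, $k\neq0$. We first construct a stable entire function $D=(s+a)^nZY^J$ taking these values. We then approximate $D$ by a polynomial in $s$ and $f(s)$.

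*Part 1: Interpolation data.* Pairing conjugate roots gives $|\chi(i\omega)|\le|i\omega+a|^n$. Let $\Gamma=\log\big(\chi/(s+a)^n\big)$ be the branch on $|s|>a$ that vanishes at infinity. For $|s|\ge N$,
$$|\Gamma(s)|\le4N^2/|s|,\qquad|\Gamma'(s)|\le4N^2/|s|^2. \tag{5}$$
Let $\psi_k$ equal $0$ for $|k|\le N$, equal $1$ for $|k|\ge2N$, and equal $|k|/N-1$ in between. Define
$$\gamma_k=\psi_k\Gamma(s_k)+i\theta_k,$$
where the first term is zero if $\psi_k=0$. The angles $\theta_k\in[-\pi,\pi]$ are odd in $k$ and vanish for $|k|\ge2N$. By (2), they can be chosen so that
$$\eta_k:=\frac{\chi(s_k)}{(s_k+a)^n}e^{-\gamma_k}=\Big|\frac{\chi(s_k)}{(s_k+a)^n}\Big|^{1-\psi_k}\in(0,1]\qquad(k\ne0). \tag{6}$$
From (5), $|\gamma_k|\le\kappa N^2/(N+|k|)$ and $|\gamma_{k+1}-\gamma_k|\le\kappa$. Since $\mathrm{Re}\,\gamma_k\le0$, the numbers $c_k=e^{\gamma_k/J}-1$ satisfy
$$|c_k|\le\frac{\kappa N}{Q(N+|k|)},\qquad|c_{k+1}-c_k|\le\frac{\kappa}{QN},\qquad c_{-k}=\overline{c_k}. \tag{7}$$
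Until $Q$ is fixed, the constants $\kappa$ do not depend on it.

*Part 2: The factor $Y$.* Put $\Sigma(s)=\sum_{k\in\mathbb Z}c_k/(s-s_k)$. Let $\mathcal D$ be the set of points at distance at least one from every $s_k$. For $s\in\mathcal D$, take a nearest point $s_l$ and write $\zeta=s-s_l$. Then $|s-s_k|\ge\max(|\zeta|,|k-l|)$, and
$$\Sigma(s)=c_l\Big(\frac1\zeta+\sum_{j=1}^N\frac{2\zeta}{\zeta^2-s_j^2}\Big)+\sum_{|k-l|\le N}\frac{c_k-c_l}{s-s_k}+\sum_{|k-l|>N}\frac{c_k}{s-s_k}.$$
The bracket is bounded by $1+\sum_j2|\zeta|/\max(|\zeta|,j)^2\le\kappa$. The middle sum is bounded by $\kappa/Q$ because of (7). So is the last sum, by Cauchy-Schwarz and $\|(c_k)\|_{\ell^2}\le\kappa\sqrt N/Q$. Hence $|\Sigma|\le\kappa/Q$ on $\mathcal D$. Applying Cauchy-Schwarz to a tail of the series also shows that $\Sigma\to0$ as $s\to\infty$ in $\mathcal D$.

The product $v\Sigma$ is entire and equals $c_k$ at $s_k$. By the maximum principle on the unit discs around the $s_k$, we have $|v\Sigma|\le\kappa/Q$ on $\mathrm{Re}\,s\ge-1$.

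For $|s|>4\pi N$, define
$$Y_0=e^{\Gamma/J},\qquad Y_1=\Sigma-(Y_0-1)/v .$$
The poles of $Y_1$ cancel, since $c_k=Y_0(s_k)-1$ for $|k|>2N$. The function $1/v$ is bounded on $\mathcal D$, which contains the circles $|s|=(2l+1)\pi$. Thus $Y_1\to0$ along these circles, and $|Y_1|\le\kappa/Q$ on $|s|=R$. Its Laurent expansion is therefore
$$Y_1=b/s+O(s^{-2}),\qquad b\in\mathbb R,\quad|b|\le\kappa N/Q.$$

To remove the term $b/s$, introduce $\beta(s)=\int_0^1(1-t)^Ne^{-st}dt$. Integration by parts gives $\beta=\beta_1+v\beta_2$, where
$$\beta_1=\sum_{l=0}^{N-1}\frac{(-1)^lN!}{(N-l)!\,s^{l+1}},\qquad\beta_2=\frac{(-1)^NN!}{s^{N+1}}.$$
Set
$$Y=1+v\Sigma-bv\beta .$$
This is a real entire function with $Y(s_k)=e^{\gamma_k/J}$. On $\mathrm{Re}\,s\ge-1$ we have $|\beta|\le e/N$, so $|Y-1|\le\kappa/Q$. Fix $Q$ so that
$$|Y-1|\le\tfrac12\qquad(\mathrm{Re}\,s\ge-1). \tag{8}$$
For $|s|\ge R$,
$$Y=Y_0+v\,(Y_1-b\beta_1)-v^2\,b\beta_2. \tag{9}$$
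In (9), the coefficient of $v^j$ is $O(s^{-2j})$ at infinity and is bounded by $\kappa$ on $|s|=R$.

*Part 3: The factor $Z$.* The numbers $\eta_k$ may be arbitrarily small, so they are interpolated separately. Put
$$Z=1-v^2S,\qquad S(s)=\sum_{k=1}^{2N}(1-\eta_k)\Big(\frac1{s-s_k}-\frac1{s+s_k}\Big)^2. \tag{10}$$
Then $Z$ is real and entire, $Z(0)=1$, and $Z(s_k)=\eta_k$ for $k\ne0$. We have $S=O(s^{-4})$ at infinity and $|S|\le1$ on $|s|=R$. Since $v/(s-s_k)=f(s-s_k)$, we also have $|Z|\le\kappa N$ on $\mathrm{Re}\,s\ge-1$.

On the imaginary axis, $v^2=-4\sin^2(\omega/2)e^{-i\omega}$ and $S\le0$. So $Z(i\omega)=1-\varrho e^{-i\omega}$ for some $\varrho=\varrho(\omega)\ge0$, and
$$|Z(i\omega)|^2=(1-\varrho)^2+4\varrho\sin^2(\omega/2)\ge\sin^2(\omega/2)=|v(i\omega)|^2/4. \tag{11}$$
The same bound holds for $1-tv^2S$ with $0\le t\le1$, and these functions are positive at every $s_k$. They have no zero on the axis and tend to one at infinity in $\mathrm{Re}\,s\ge0$, uniformly in $t$. By the argument principle, $Z$ is stable.

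It follows that $D=(s+a)^nZY^J$ is real, entire and stable. By (6), $D(s_k)=\chi(s_k)$ for $k\ne0$, while $D(0)=a^n$. By (8) and (11),
$$|D(i\omega)|\ge2^{-J-1}|v(i\omega)|\,|i\omega+a|^n. \tag{12}$$

*Part 4: Polynomial approximation.* Multiply out (9) and (10), using $(s+a)^nY_0^J=\chi$. For $|s|\ge R$ this gives
$$D=\chi+\sum_{j=1}^Mv^jd_j.$$
Each $d_j$ is holomorphic there, is $O(s^{n-2j})$ at infinity, and is bounded by $(\kappa N)^n$ on $|s|=R$. Below, factors polynomial in $n$ are absorbed into $\kappa^n$.

Let $q_j$ be the polynomial part of the Laurent series of $d_j$. It is real, of degree at most $n-2j$. Cauchy's estimates give
$$|q_j|\le(\kappa N)^n\quad(|s|\le3R),\qquad|d_j-q_j|\le(\kappa N)^n/|s|\quad(|s|\ge2R).$$
With $\delta=a^n-\chi(0)$, so that $|\delta|\le2a^n$, define
$$E=\frac1v\Big(D-\chi-\delta f-\sum_{j=1}^Mv^jq_j\Big).$$
The bracket vanishes at every $s_k$, so $E$ is entire. For $|s|\ge2R$ we have $E=\sum_jv^{j-1}(d_j-q_j)-\delta/s$, whence
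$$|E(s)|\le(\kappa N)^n|s|^{-1}\max(1,|e^{-s}|)^M. \tag{13}$$
On the set $|s|\le3R$, $|\mathrm{Re}\,s|\le1$, the bracket is bounded by $(\kappa N)^n$. The maximum principle around the $s_k$ then gives $|E(i\omega)|\le(\kappa N)^n$ for $|\omega|\le2R$.

By (13), $E$ belongs to $H^2$ of the right half-plane and $e^{Ms}E$ to $H^2$ of the left half-plane. The Paley-Wiener and Plancherel theorems provide a real function $g$ with
$$E(s)=\int_0^Mg(t)e^{-st}dt,\qquad\|g\|_{L^1}\le\sqrt M\,\|g\|_{L^2}\le(\kappa N)^n.$$

Let $d=n-2M\ge3n/4$. Expand the exponential separately on each unit interval:
$$E_d(s)=\sum_{l=0}^{M-1}e^{-ls}\int_0^1g(l+t)\sum_{k<d}\frac{(-st)^k}{k!}\,dt.$$
The integral form of Taylor's remainder gives
$$|E-E_d|\le(\kappa N)^n|s|^d/d!\qquad(\mathrm{Re}\,s\ge0). \tag{14}$$
Since $e^{-s}=1-v$, we obtain
$$\Delta_0:=D-v(E-E_d)=\chi+\delta f+\sum_{j=1}^Mv^j\tilde q_j,$$
with real polynomials $\tilde q_j$ of degree at most $n-2j$. As $v=sf$, this means $\Delta_0(s)=p(s,f(s))$ for
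$$p(s,w)=\chi(s)+\delta w+\sum_{j=1}^M(sw)^j\tilde q_j(s).$$
This polynomial has the required degrees.

It remains to show that $\Delta_0$ is stable. Write $N=\varepsilon n$, so that $a=\varepsilon^2n$. We have $|i\omega+a|^n\ge|\omega|^da^{n-d}$ and $d!\ge(d/e)^d\ge4^{-n}n^d$. On the imaginary axis, (12) and (14) therefore give
$$\frac{|\Delta_0-D|}{|D|}\le\frac{(\kappa N)^n}{d!\,a^{n-d}}\le\kappa^n\varepsilon^{\,n-2(n-d)}\le(\kappa\sqrt\varepsilon)^n.$$
Fix $\varepsilon_0$ so that $\kappa\sqrt{\varepsilon_0}\le1/2$. On large right half-circles, $|D|\ge2^{-J-1}|s|^n$, whereas $\Delta_0-D=O(|s|^d)$. By Rouché's theorem $\Delta_0$ is stable, which proves the claim.

*Part 5: The gain.* Let $m_0=3/\varepsilon_0$ and $c_*\le\varepsilon_0^2/4$. Recall that $m=n$ in case 1. If $m\ge m_0$, take $N=\lfloor\varepsilon_0m\rfloor$. Then $\rho(A)\le N^2/n$ and $6M+6\le m$, so both the claim and Lemma 3 apply.

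On $\mathrm{Re}\,s\ge0$ we have $|f|\le1$, and $|\Delta_0(s)|/(1+|s|)^n$ has a positive lower bound. Stability therefore survives small changes in the coefficients of $p$. Lemma 3 now gives a stabilizing $K$.

Only case 1 with $n<m_0$ is left. Take $BK=-I$, so that $\Delta=\prod_l(s+f(s)-\lambda_l)$. A zero of $s+f$ in $\mathrm{Re}\,s\ge0$ would satisfy $|s|\le1$, where $\mathrm{Re}f>0$, which is impossible. Hence $|s+f|$ has a positive infimum on this half-plane. It suffices to decrease $c_*$ until $c_*m_0$ is below that infimum. □

**Remark 1.** Cyclicity cannot be dropped from case 1. For $A=aI$ every gain commutes with $A$, so $ha\le2$ is necessary in every dimension.

**Remark 2.** The gain depends on $h$. The constants $c_*$ and $m_0$ have not been computed, and the proof gives no bound on the norm of $K$ or on the resulting decay rate.

## 5. Observer-based Control

The observer of Barreau et al. (2017) is
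$$\dot{\hat x}(t)=A\hat x(t)+Bu(t)+L\Big(y(t)-\frac1h\,C\int_{t-h}^t\hat x(\theta)\,d\theta\Big).$$
Its error $x-\hat x$ obeys (1) with $G=-LC$.

**Corollary 1.** *Assume (2), and let $(A^\top,C^\top)$ and $h$ satisfy case 1 or case 2 of Theorem 2, with $m$ the number of outputs. Then some $L$ makes the error exponentially stable. If $A-BK$ is also Hurwitz, the feedback $u=-K\hat x$ exponentially stabilizes the plant. If instead $h\,\mathrm{tr}A>60n^2$, no $L$ makes the error exponentially stable, whatever $C$ is.*

**Proof.** Transposition leaves $\Delta$ unchanged, so Theorem 2 gives $L$. In the coordinates $(x,x-\hat x)$ the closed loop is block triangular, with characteristic function $\det(sI-A+BK)$ times that of the error. This is the separation principle of Barreau et al. (2017). The last assertion is Theorem 1. □

In particular, a stabilizable plant with a single input can be stabilized for $h\rho(A)\le c_*n$, provided that $A$ is cyclic, $C$ is invertible and (2) holds.

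## 6. Examples and Comparisons

### 6.1 Many unstable modes

Let $B=C=I$, and let $A$ be cyclic with spectrum in $[a,2a]$, $a>0$. Examples are a Jordan block and a diagonal matrix with distinct entries. Condition (2) holds for all $h$, and $\mathrm{tr}A\ge na$. Table 1 lists the resulting bounds on the supremum $h_{\max}$ of the admissible windows or delays.

| Measurement and design | Bound | Source |
|---|---|---|
| Average, LMIs of Barreau et al. (2017) | $h_{\max}\le2/a$ | Proposition 1 |
| Average, gain commuting with $A$ | $h_{\max}\le2/a$ | Proposition 1 |
| Pointwise delay, any gain | $h_{\max}\le2/a$ | Proposition 1 |
| Average, any gain | $c_*n/(2a)\le h_{\max}\le60n/a$ | Theorems 1 and 2 |

*Table 1. Limits for fully actuated cyclic plants with spectrum in $[a,2a]$.*

Every window $h\le c_*n/(2a)$ is admissible. On these plants, the LMI design thus loses at least a factor proportional to $n$, however its scalar parameters are tuned.

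### 6.2 Controller design with two modes

Coupling already helps in the example of Barreau et al. (2017), where $C=I$ and
$$A=\begin{bmatrix}0.2&0\\0.2&0.1\end{bmatrix},\qquad B=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}.$$
By Proposition 1, neither their LMIs nor a commuting $G$ can go beyond $h=10$. We show that admissible windows exist arbitrarily close to
$$h_*=75-15\sqrt{17}\approx13.153.$$
The argument assigns a multiple root, as in Boussaada et al. (2022). We do not claim that $h_*$ is optimal.

After rescaling time,
$$\Delta=s^2-Ts+P+(k_1s+k_0)f+k_2f^2,\qquad T=0.3h,\quad P=0.02h^2.$$
Every real triple $(k_0,k_1,k_2)$ is attainable. Indeed, in an eigenbasis of $A$ the diagonal of $G$ sets $k_0,k_1$, and the product of its off-diagonal entries then sets $k_2$.

The number $h_*$ is a simple root of $36-10T+P$. At $h=h_*$, choose $(k_0,k_1,k_2)=(24-8T,\,24-5T,\,12-2T)$. Then $\Delta=U^2+(T-4)V$, where
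$$U=s-2+2f=s^2\int_0^1(1-t)^2e^{-st}dt,\qquad V=5-s+5e^{-s}-8f-2f^2,$$
and $V=O(s^4)$ at the origin. On the imaginary axis, $\mathrm{Re}(U/s^2)=2(\omega-\sin\omega)/\omega^3>0$, so $U/s^2$ is stable by the minimum principle.

We now compare $V$ with $U^2$ on the axis, where $|V^{(4)}|\le5+\frac85+\frac{62}{15}<11$.

- For $|\omega|\le3$, we have $|V|\le11\omega^4/24$ and $|U|\ge\omega^2/3-\omega^4/60\ge11\omega^2/60$.
- For $|\omega|\ge3$, we have $|V|\le|\omega|+20$ and $|U|\ge|\omega|-4/|\omega|\ge5|\omega|/9$.

In both ranges $|V|\le14|U|^2$. Moreover $|T-4|<0.06<1/14$, and $V/U^2\to0$ at infinity in $\mathrm{Re}\,s\ge0$. By Rouché's theorem, $\Delta/s^4$ is stable.

It remains to move the quadruple root. The first two Taylor coefficients of $\Delta/f$ at zero are set freely by $k_0$ and $k_1$. The next two are
$$1-\frac T2+\frac P{12}+\frac{k_2}6,\qquad\frac12-\frac T{12}-\frac{k_2}{24}.$$
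The first of these plus four times the second equals $(36-10T+P)/12$. The four coefficients therefore have an invertible Jacobian with respect to $(h,k_0,k_1,k_2)$.

By the implicit function theorem, nearby parameters place a quadruple root at any small negative number. Zeros in $\mathrm{Re}\,s\ge0$ are confined to a fixed bounded set, so continuity of the zeros shows that none remains there. The closed loop is then exponentially stable.

## 7. Conclusion

For fully actuated cyclic plants with spectrum in $[a,2a]$, the longest window through which a constant gain can stabilize has order $n/a$. Modal gains and the LMIs of Barreau et al. (2017) stop at $2/a$, as does every gain acting through a pointwise delay. The construction also covers observers and generic plants with sufficiently many inputs. The best constants, the correct dependence on the number of inputs when $m\ll n$, and the size of the gains remain open.

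## Appendix A. Proof of Lemma 3

Put $r=2M+2$, so that $3r\le m\le n$.

*Part 1: A small perturbation.* Let $\mathcal U$ be the span of the monomials $s^iw^j$ with $i\le2r-4$ and $r/2\le j\le r-1$. Their total degree is less than $n$. Call distinct nonzero numbers $\xi_1,\dots,\xi_r$ *admissible* if arbitrary values at the points $(\xi_i+\xi_j,\xi_i\xi_j)$, $i<j$, can be interpolated from $\mathcal U$.

The choice $\xi_j=j$ is admissible. There are $2r-3$ possible sums, and each carries at most $r/2$ points, with distinct nonzero products. One can therefore interpolate first in $w$ and then in $s$. Since admissibility is a rank condition, it fails only on a proper algebraic subset of $\mathbb C^r$.

Take an admissible set closed under conjugation. For $W>0$, let
$$l_j(s,w)=s-\xi_j-\frac{w}{W\xi_j}.$$
The lines $l_i=0$ and $l_j=0$ meet at $(\xi_i+\xi_j,W\xi_i\xi_j)$, where $p=O(W^M)$ as $W\to\infty$. Hence there is $u_W\in\mathcal U$, with coefficients $O(W^M)$, such that
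$$\tilde p(s,w)=p(s,w)+u_W(s,w/W)$$
vanishes at all the intersections. By conjugate symmetry, $u_W$ can be taken real. Every power of $w$ in $u_W$ exceeds $M$, so $\tilde p\to p$ as $W\to\infty$. It thus suffices to treat $\tilde p$, which satisfies $\tilde p(s,0)=\chi$ and $\deg_w\tilde p<r$.

*Part 2: Two identities.* Suppose that $q(s,w)$ vanishes at the intersections and $\deg_wq<r$. Lagrange interpolation in $w$ gives
$$q=\sum_{i=1}^r\pi_i(s)\prod_{j\ne i}l_j, \tag{15}$$
where $\pi_i$ is the restriction of $q/\prod_{j\ne i}l_j$ to the line $l_i=0$. On that line the denominator has the simple roots $s=\xi_i+\xi_j$, $j\ne i$, at which the numerator vanishes. So $\pi_i$ is a polynomial of degree at most $\deg q-r+1$.

Next, let $k\le r$, let $\nu(s)$ be monic of degree $n-k$, and let $\pi_1,\dots,\pi_k$ be polynomials of degree at most $n-k$. Take any controllable pair $(A_2,b)$ with characteristic polynomial $\nu$. Then
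$$(\pi_i/\nu)_{i\le k}=\delta+H(sI-A_2)^{-1}b$$
for some vector $\delta$ and matrix $H$. If $g=(g_i)_{i\le k}$ is affine in $w$ and independent of $s$, a Schur complement gives
$$\nu\prod_{j\le k}l_j+\sum_{i\le k}g_i\pi_i\prod_{j\le k,\,j\ne i}l_j=\det\begin{bmatrix}\mathrm{diag}(l_1,\dots,l_k)+\delta g^\top&H\\-bg^\top&sI-A_2\end{bmatrix}. \tag{16}$$
The matrix on the right has the form $sI-A'-wG'$.

*Part 3: Invertible $B$.* Take $\xi_j=j$ and apply (15) to $q=\tilde p$. The polynomial $\nu=\sum_i\pi_i$ is monic of degree $n-r+1$. With $k=r-1$ and $g_i=l_r-l_i$, the left side of (16) is $\tilde p$. Thus $\tilde p=\det(sI-A'-wG')$ with real matrices, and $A'$ has characteristic polynomial $\chi$.

Joining the real Jordan blocks of each eigenvalue by small entries shows that $A'$ is a limit of cyclic matrices with characteristic polynomial $\chi$. These are similar to $A$ over $\mathbb R$. Transporting $G'$ by the similarities and multiplying by $B^{-1}$ proves case 1.

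*Part 4: Generic pairs.* Keep only the first $r+1$ columns of $B$, and impose three conditions:

- the eigenvalues of $A$ are distinct;
- every $r$ of them are admissible;
- in an eigenbasis of $A$, every minor of $B$ of order $r+1$ is nonzero.

These conditions are invariant under rescaling. Among complex pairs they define a constructible set with nonempty interior, so they fail only inside a proper algebraic subset.

Since $r$ is even, we can choose eigenvalues $\xi_1,\dots,\xi_r$ closed under conjugation. Let $\mathbb R^n=V_1\oplus V_2$ be the corresponding spectral splitting, with $\dim V_1=r$. Let $A_2=A|_{V_2}$, with characteristic polynomial $\nu$. The condition on minors gives
$$\mathrm{Im}\,B=\{x+\Theta x:x\in V_1\}\oplus\mathbb Rb$$
for a linear map $\Theta:V_1\to V_2$ and a vector $b\in V_2$. It also shows that no eigencoordinate of $b$ in $V_2$ vanishes, so $(A_2,b)$ is controllable.

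Apply (15) to the polynomial $q=(\tilde p-\nu\prod_jl_j)/w$. This is allowed because $w\ne0$ at the intersections. Since $\deg q\le n-1$, we get $\deg\pi_i\le n-r$. With $k=r$ and $g_i=w$, identity (16) represents $\tilde p$. Read its first block in an eigenbasis for $V_1$ that is closed under conjugation. The maps $A'$ and $G'$ are then real, and $\mathrm{Im}\,G'\subset V_1\oplus\mathbb Rb$.

The matrix $A'$ is block upper triangular, with diagonal blocks $A|_{V_1}$ and $A_2$. Their spectra are disjoint, so a real block upper unitriangular similarity takes $A'$ to $A$. This similarity preserves $V_1\oplus\mathbb Rb$, and we may assume $A'=A$.

Finally, let $\Pi$ be the projection onto $V_1$ along $V_2$, and put $T_t=\Pi+t(I-\Pi)$ for $t>0$. The image of $T_t^{-1}(G'+t\Theta\Pi G')T_t$ lies in $\mathrm{Im}\,B$, so this matrix equals $BK_t$ for a real $K_t$. Since $T_t$ commutes with $A$,
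$$\det(sI-A-wBK_t)=\det\big(sI-A-w(G'+t\Theta\Pi G')\big)\longrightarrow\tilde p\qquad(t\to0).$$
This proves case 2. □
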